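# Which shuffles of the data make it safe to discard a feature?

Claude

*Autonomous unpublished manuscript*

## Abstract

Features with a small mean absolute SHAP value are often treated as irrelevant. Bhattacharjee, Frohnapfel and von Luxburg showed that this can be wrong, and proposed shuffling every column of the data matrix as a remedy. Their quantitative guarantee concerns predictions on the shuffled data. We ask which shuffles one must average over to protect the predictions on the *real* data.

We answer this for all linear attribution methods that are invariant under feature-wise preprocessing. We show that the invariant operators are exactly the elements of the Shapley Lie algebra, and we compute the best distribution-free soundness constant for every method and every mixture of shuffles. With $d\ge3$ features, standard interventional SHAP needs all $\mathrm{Bell}(d)$ ways of shuffling blocks of columns. Every efficient method needs the unshuffled data and all $d$ single-column shuffles. Among efficient monotone methods, the best possible constant is exactly $2d$.

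Up to offsets that ignore the explained feature, only one procedure attains it: compute SHAP with a fully shuffled background, and resample one random entry in half of the explained rows. Soundness thus singles out the Shapley value without a symmetry axiom.

**Keywords:** Explainable machine learning, Shapley values, feature selection, invariance, set partitions

## 1. Introduction

SHAP (Lundberg and Lee, 2017) divides a prediction $f(x)$ among the $d$ input features. Scientists commonly average the absolute attributions over a data set and set aside the features with low scores. This is justified only if a low score means that the model's predictions can be reproduced without the feature.

Bhattacharjee et al. (2025) showed that the implication fails when one averages over the data distribution $\mu$. They proposed the extended distribution $\mu^*$, the product of the marginals of $\mu$, which corresponds to shuffling every column separately. Suppose that $f$ takes values in $[0,1]$ and that the score of Feature $i$, computed and averaged under $\mu^*$, is at most $\epsilon$. They prove that some $g$ that ignores Feature $i$ satisfies $\int(f-g)^2\,d\mu^*\le d^2\epsilon$.

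After the feature is discarded, however, the model is used on points from $\mu$. These can be very rare under $\mu^*$, so the bound need not say anything about them. Moreover, $\mu$ and $\mu^*$ are only the extremes of a large family: one can divide the columns into any blocks and shuffle the blocks independently. This suggests the following question.

> *Over which shuffles of the data must attributions be averaged, so that a small score allows us to discard a feature on the real data?*

### 1.1 Our Contributions

To separate the limits of SHAP from those of attribution in general, we consider every method that is linear in the model and invariant under feature-wise preprocessing. In Section 3.2 we show that these methods lie in the Shapley Lie algebra of Bhattacharjee et al., and that invariance characterizes this algebra (Theorem 6). We also show that mixtures of block shuffles are the only invariant ways to choose the explained points.

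In Section 3.3 we answer the question for each such method. Inverting one element of the algebra gives a coefficient for every shuffle. A shuffle is needed exactly when its coefficient is nonzero, and the coefficients determine the best soundness constant (Theorem 9).

Sections 3.4 to 3.6 compare methods. A method is *efficient* if its attributions add up to the prediction minus a baseline.

- Standard SHAP needs **every** block shuffle. If one is omitted, a feature can determine all predictions on the data and still have score zero (Theorem 10).
- SHAP with background $\mu^*$ needs only the data and the $d$ single-column shuffles (Theorem 11). For $d=10$ this is 11 shuffles instead of 115,975.
- No efficient method can omit any of these $d+1$ shuffles (Theorem 12).
- Our main result is that the best soundness constant of an efficient monotone method is **exactly $2d$**, with an essentially unique optimizer (Theorem 13).

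For practitioners, the optimizer is Algorithm 1. It changes only the inputs passed to a SHAP routine. Section 4 gives its finite-sample guarantee.

> **Algorithm 1: Aggregate SHAP with single-entry resampling**
>
> **Input:** data matrix, model $f$, sample size $n$. All draws are independent.
> 1. Build background points $y^{(1)},\dots,y^{(n)}$ by drawing each entry from its own column.
> 2. Draw rows $x^{(1)},\dots,x^{(n)}$. In each, with probability $1/2$, redraw one uniformly chosen entry from its column.
> 3. Compute the SHAP values $\hat\phi_i(x^{(k)})$ with background $y^{(1)},\dots,y^{(n)}$.
> 4. Return $Z_i=\frac1n\sum_k|\hat\phi_i(x^{(k)})|$ for each feature $i$.

### 1.2 Related Work

**Soundness of attributions:** The closest work is Bhattacharjee et al. (2025). From them we take the operator viewpoint, the splitting of an attribution operator as $A_i-B_i$, and the replacement model $A_i^{-1}B_if$. Our bound holds on the real data, and when applied to $\mu^*$ it improves their factor $d^2$ to $2d$. Bilodeau et al. (2024) and Arenas et al. (2026) prove impossibility results for linear attributions at a single input. Raskutti et al. (2026) compare the meanings of zero importance. Single-column shuffles go back to Breiman (2001), and the extrapolation they cause is studied by Hooker et al. (2021) and Borgonovo et al. (2026). We know of no earlier result that determines which shuffles are necessary.

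**Shapley values:** Product backgrounds appear in Datta et al. (2016), and weighted Shapley values are studied by Kalai and Samet (1987). The identity behind the upper bound in Theorem 11 is classical. It is the recursion for the Shapley value in terms of subgames (Maschler and Owen, 1989; see also Hart and Mas-Colell, 1989, and Stern and Tettenhorst, 2019). Our contribution there is its use for aggregation and the converse results. Our invariance and monotonicity conditions are relatives of axioms in Sprumont (1998), Friedman and Moulin (1999), and Sundararajan and Najmi (2020). Covert et al. (2021) and Gevaert and Saeys (2024) unify methods that are assumed to work by removing features. We derive such a form from invariance.

**Invariance and partitions:** Theorem 6 is in the spirit of Chentsov's theorem, as generalized by Schwachhöfer et al. (2017). Bloch and Fritz (2026) show that the product is the only natural way to combine marginals into a joint distribution. Our operators receive the whole joint distribution and a point, and return a signed measure. Products of block marginals appear in Streitberg (1990). The triangularity argument in Section 5.1 is standard for random walks on left regular bands (Brown, 2000).

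## 2. Preliminaries

### 2.1 Notation

Throughout, $d\ge3$. Let $F$ be the space of bounded Borel functions $\mathbb R^d\to\mathbb R$, and let $F_{-i}$ be the subspace of functions that do not depend on $x_i$. We write $\mu_B$ for the marginal of $\mu$ on $B\subseteq[d]$, and $\psi_\#\mu$ for the image of $\mu$ under $\psi$. A *preprocessing map* has the form $\psi(x)=(\psi_1(x_1),\dots,\psi_d(x_d))$ with Borel functions $\psi_j:\mathbb R\to\mathbb R$. For a partition $\pi$ of $[d]$, we write $\pi(i)$ for the block containing $i$. The number of partitions of $[d]$ is $\mathrm{Bell}(d)$.

### 2.2 SHAP and shuffles

The value operators are $v_Sf(x)=\mathbb E_{X\sim\mu}f(x_S,X_{S^c})$, and interventional SHAP is

$$\Phi_i=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big(v_{S\cup\{i\}}-v_S\big).$$

We write $v_S^*$ and $\Phi_i^*$ for the same operators with background $\mu^*$. The operator $E_j=v_{[d]\setminus\{j\}}$ averages out Feature $j$.

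**Definition 1 (Shuffles).** The shuffle of $\mu$ along a partition $\pi$ is $\mu_\pi=\bigotimes_{B\in\pi}\mu_B$. Let $\pi_0=\{[d]\}$ and $\pi_j=\{\{j\},[d]\setminus\{j\}\}$ for $j\in[d]$. We put

$$\mu^\circ=\frac12\mu+\frac1{2d}\sum_{j=1}^d\mu_{\pi_j}.$$

Thus $\pi_0$ leaves the data intact, $\pi_j$ shuffles column $j$ alone, and the partition into singletons gives $\mu^*$.

### 2.3 Attribution methods and soundness

**Definition 2 (Invariant operator).** An operator $T$ assigns a finite signed Borel measure $K_{\mu,x}$ to every distribution $\mu$ and point $x$. It acts by $T^\mu f(x)=\int f\,dK_{\mu,x}$. It is *invariant* if, for all $\mu$, all $f\in F$ and all preprocessing maps $\psi$,

$$T^\mu(f\circ\psi)=(T^{\psi_\#\mu}f)\circ\psi.$$

Invariance says that it does not matter whether rescaling, clipping or binning a feature is counted as part of the model or as part of the data. We assume no regularity in $\mu$ or $x$. We usually omit the superscript, and identities between operators are meant for all $\mu$.

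**Definition 3 (Attribution method).** A *method* is a tuple $T=(T_1,\dots,T_d)$ of invariant operators such that $T_if=0$ for $f\in F_{-i}$.

- It is *efficient* if $f-\sum_iT_if$ is always a constant function.
- It is *monotone* if $T_if$ is nondecreasing in $x_i$ whenever $f$ is.
- Two methods $T,T'$ are *equivalent* if $T_if-T_i'f\in F_{-i}$ for all $i$, $\mu$ and $f$.

Both $\Phi$ and $\Phi^*$ are efficient and monotone. Other methods include interventional Banzhaf and random-order values, centered partial dependence, and leave-one-out attribution $I-E_i$. Observational SHAP and gradient methods are not covered.

**Definition 4 (Aggregation rule and soundness constant).** An *aggregation rule* assigns a distribution $\nu(\mu)$ to every $\mu$, such that $\nu(\psi_\#\mu)=\psi_\#\nu(\mu)$ for all preprocessing maps $\psi$. The error of discarding Feature $i$ is

$$\mathrm{err}_i(\mu,f)=\inf_{g\in F_{-i}}\mathbb E_\mu|f-g|.$$

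The *soundness constant* $\kappa_i(T,\nu)$ is the least $\kappa$ such that

$$\mathrm{err}_i(\mu,f)\le\kappa\;\mathbb E_{\nu(\mu)}|T_if|\qquad\text{for all }\mu\text{ and all }f\in F.$$

It is $\infty$ if no such number exists. We call $\mathbb E_{\nu(\mu)}|T_if|$ the *score* of Feature $i$, and put $\kappa(T,\nu)=\max_i\kappa_i(T,\nu)$.

Theorem 6 will show that $T_if\in F$, so the score is well defined.

## 3. Characterization of Sound Aggregation

### 3.1 Shuffling every column does not protect predictions on the data

Let $X_1$ be a fair bit, and let $X_2=\dots=X_d$ be a second, independent fair bit. On $\{0,1\}^d$ take $f(x)=x_1h(x)$, where $h(x)=\mathbf 1[x_2=\dots=x_d]$. On the data, $f(x)=x_1$, so $\mathrm{err}_1(\mu,f)=1/2$.

On the other hand, $\Phi_1^*f$ is $x_1-\frac12$ times a convex combination of the functions $v_S^*h$. Each of these is nonnegative and has $\mu^*$-mean $2^{2-d}$. Hence $\mathbb E_{\mu^*}|\Phi_1^*f|=2^{1-d}$. The score is exponentially small, although the feature determines every prediction on the data.

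### 3.2 Invariance characterizes the Shapley Lie algebra

We first determine which methods and rules exist.

**Definition 5 (Hybrid operators).** For $S\subseteq[d]$ and a partition $\tau$ of $S^c$, let $v_{S,\tau}$ be the operator with measures $\delta_{x_S}\otimes\bigotimes_{B\in\tau}\mu_B$.

This operator keeps $x_S$ and fills each block of $\tau$ from a separate data row. It is invariant and maps $F$ to $F$. Writing $\tau|_R$ for the nonempty sets $B\cap R$ with $B\in\tau$, Fubini's theorem gives

$$v_{S,\tau}\,v_{R,\sigma}=v_{S\cap R,\;\sigma\cup\tau|_R}.\tag{1}$$

Let $\mathfrak g$ be the real Lie algebra of invariant operators generated by the $v_S$. Fixing $\mu$ and allowing complex coefficients gives the Shapley Lie algebra of Bhattacharjee et al. (2025), here acting on bounded functions.

**Theorem 6 (Classification of invariant operators and rules).**

1. *The hybrid operators form a basis of the space of invariant operators. Its dimension is $\mathrm{Bell}(d+1)$.*
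2. *This space equals $\mathfrak g$.*
3. *The aggregation rules are exactly the mixtures $\nu(\mu)=\sum_\pi a_\pi\mu_\pi$, where $(a_\pi)$ is a probability vector that does not depend on $\mu$.*

We prove this in Section 5 and Appendix B. It allows the following definition.

**Definition 7 (Principal part).** Write $T_i=\sum_{S,\tau}t^i_{S,\tau}v_{S,\tau}$. The *principal part* $A_i$ is the sum of the terms with $i\in S$. We put

$$B_i=A_i-T_i,\qquad\lambda_i(R)=\sum_{S\supseteq R}\sum_\tau t^i_{S,\tau}.$$

For a partition $\pi$ of $[d]$, let $w_{i,\pi}=v_{\pi(i),\,\pi\setminus\{\pi(i)\}}$. We call $A_i$ *invertible* if it has an inverse of the form

$$A_i^{-1}=\sum_\pi c^i_\pi\,w_{i,\pi}.$$

The $w_{i,\pi}$ are precisely the hybrid operators that keep $x_i$. In particular, $w_{i,\pi_0}=I$ and $w_{i,\pi_j}=E_j$ for $j\ne i$. The next lemma is proved in Section 5.1.

**Lemma 8 (Properties of principal parts).**

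1. *Hybrid operators preserve $F_{-i}$, and $B_i(F)\subseteq F_{-i}$. Two methods are equivalent if and only if they have the same principal parts.*
2. *$A_i$ is invertible if and only if $\lambda_i(R)\ne0$ for all $R\ni i$. In that case*
$$\frac1{\lambda_i(R)}=\sum_{\pi:\ \pi(i)\supseteq R}c^i_\pi\qquad(R\ni i).\tag{2}$$
3. *If $T$ is monotone, then $\lambda_i([d])\ge0$. If $T$ is efficient, then*
$$\sum_{i\in R}\lambda_i(R)=1\qquad(R\neq\emptyset).\tag{3}$$

### 3.3 The inverse of the principal part determines the necessary shuffles

**Theorem 9 (Exact soundness constant).** *Let $T$ be a method and let $\nu(\mu)=\sum_\pi a_\pi\mu_\pi$ be an aggregation rule. If $A_i$ is not invertible, then $\kappa_i(T,\nu)=\infty$. Otherwise*

$$\kappa_i(T,\nu)=\max_\pi\frac{|c^i_\pi|}{a_\pi},$$

*where $0/0=0$ and $c/0=\infty$ for $c>0$. Whenever $\kappa_i(T,\nu)=\infty$, there are $\mu$ and $f$ for which Feature $i$ has score exactly zero and $\mathrm{err}_i(\mu,f)>0$.*

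**Proof.** *Upper bound.* Suppose that $A_i$ is invertible. By Lemma 8, $g=A_i^{-1}B_if$ lies in $F_{-i}$, and $f-g=A_i^{-1}T_if$. If $x\sim\mu$, the random point at which $w_{i,\pi}$ evaluates its argument has law $\mu_\pi$. Therefore

$$\mathbb E_\mu|f-g|\le\sum_\pi|c^i_\pi|\,\mathbb E_{\mu_\pi}|T_if|.\tag{4}$$

This gives the upper bound.

*Lower bound.* Call a function *odd* if it changes sign under $x_i\mapsto-x_i$. Suppose that $\mu$ is preserved by this reflection and that $f$ is odd. Then $B_if=0$. Moreover, $\mathrm{err}_i(\mu,f)=\mathbb E_\mu|f|$, because every $g\in F_{-i}$ satisfies

$$\mathbb E_\mu|f-g|=\tfrac12\mathbb E_\mu\big(|f-g|+|f+g|\big)\ge\mathbb E_\mu|f|.$$

If $A_i$ is not invertible, choose $R\ni i$ with $\lambda_i(R)=0$. Let $\mu$ be uniform on $\{\pm1\}^d$ and let $f(x)=\prod_{j\in R}\operatorname{sign}(x_j)$. Then $v_{S,\tau}f=\mathbf 1[R\subseteq S]f$. Hence $T_if=0$, while the error is $1$.

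Now let $A_i$ be invertible. Let $\mu^\times$ be the law of $(\xi_1U,\dots,\xi_dU)$, where $U$ is uniform on $[1,2]$ and the $\xi_j$ are uniform signs, all independent. Let $\operatorname{pat}(x)$ be the partition that joins $j$ and $k$ exactly when $|x_j|=|x_k|$. Independent copies of $U$ are almost surely distinct, so

$$\operatorname{pat}(x)=\sigma\quad\text{for }(\mu^\times)_\sigma\text{-almost every }x.\tag{5}$$

Take $\mu=\mu^\times$, fix $\pi$, and define

$$h(x)=\operatorname{sign}(x_i)\,\mathbf 1[\operatorname{pat}(x)=\pi],\qquad f=A_i^{-1}h.$$

The operators $w_{i,\sigma}$ preserve oddness, so $f$ is odd and $T_if=A_if=h$. By (5), the score is $a_\pi$. For $x$ in the support of $\mu^\times$, the same reasoning as for (5) gives $w_{i,\sigma}h(x)=\operatorname{sign}(x_i)\mathbf 1[\sigma=\pi]$. Thus $f(x)=c^i_\pi\operatorname{sign}(x_i)$ on the support, and the error is $|c^i_\pi|$. This proves the lower bound and the last claim. ∎

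Two consequences are immediate. No method has a finite constant with the rule $\nu(\mu)=\mu^*$, since $c^i_{\pi_0}\ne0$ by (2). With the usual rule $\nu(\mu)=\mu$, the constant is finite exactly when each $A_i$ is a nonzero multiple of $I$. Up to equivalence and scaling, leave-one-out is therefore the only method that needs no shuffling.

**Full support does not improve the constant.** In the last construction, take $U$ uniform on $\{1,\dots,N\}$. The error and the score change by $O(1/N)$. For fixed $f$, both are continuous in $\mu$ on the grid $\{\pm1,\dots,\pm N\}^d$, so we may perturb $\mu$ to charge the whole grid. Hence $\kappa_i$ is unchanged if we allow only finitely supported distributions whose support equals their extended support.

### 3.4 Standard SHAP needs every shuffle

The next theorem covers SHAP and the Banzhaf value with the usual background $\mu$.

**Theorem 10 (All shuffles are necessary).** *Let $T_i=\sum_{S\ni i}p_S(v_S-v_{S\setminus\{i\}})$ with all $p_S>0$. Then $\kappa_i(T,\nu)<\infty$ if and only if $a_\pi>0$ for all $\mathrm{Bell}(d)$ partitions. If some $a_\pi$ vanishes, there is a bounded model that equals $\operatorname{sign}(x_i)$ on the support of $\mu^\times$ and gives Feature $i$ score zero.*

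**Proof.** Here $A_i=\sum_{S\ni i}p_Sv_S$, and $\lambda_i(R)>0$ for all $R\ni i$. So $A_i$ is invertible. By (1), multiplying $w_{i,\sigma}$ on the left by $v_S$ splits the block $\sigma(i)$ into its parts inside and outside $S$.

Fix $\pi\ne\pi_0$ and let $R=\pi(i)$. For another block $B$ of $\pi$, let $\pi/B$ be the partition obtained by merging $B$ with $R$. The coefficient of $w_{i,\pi}$ in the identity $A_iA_i^{-1}=I$ gives

$$\lambda_i(R)\,c^i_\pi+\sum_{B\in\pi\setminus\{R\}}\Big(\sum_{S\supseteq R,\ S\cap B=\emptyset}p_S\Big)c^i_{\pi/B}=0.$$

Every inner sum is positive, and $c^i_{\pi_0}=1/p_{[d]}>0$. Induction on the number of blocks yields $(-1)^{|\pi|-1}c^i_\pi>0$ for all $\pi$. Now apply Theorem 9, and divide the model in its proof by $c^i_\pi$. ∎

Bhattacharjee et al. prove that a feature can be discarded if its SHAP value vanishes at *every* point of the extended support. Theorem 10 shows that an averaged version of that statement must sample the extended support in $\mathrm{Bell}(d)$ different ways.

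### 3.5 With a shuffled background, single-column shuffles suffice

By (1), the $E_j$ are commuting projections. The functional ANOVA projections

$$e_R=\prod_{j\in R}(I-E_j)\prod_{j\notin R}E_j$$

therefore sum to $I$ and satisfy $e_Qe_R=0$ for $Q\ne R$. Also $v_S^*=\prod_{j\notin S}E_j=\sum_{R\subseteq S}e_R$.

Let $\omega_1,\dots,\omega_d$ be real weights such that $\omega(R)=\sum_{j\in R}\omega_j\ne0$ for all $R\ne\emptyset$. *Weighted SHAP* with background $\mu^*$ is the efficient method

$$\Phi_i^{*,\omega}=\sum_{R\ni i}\frac{\omega_i}{\omega(R)}\,e_R.$$

Equal weights give $\Phi^*$, since the Shapley value divides the game $S\mapsto\mathbf 1[R\subseteq S]$ equally among the members of $R$.

**Theorem 11 (A small score allows discarding on the real data).** *We have $\kappa(\Phi^*,\mu^\circ)=2d$. Explicitly, for all $\mu$, $f$ and $i$,*

$$\mathbb E_\mu|f-E_if|\le2d\;\mathbb E_{\mu^\circ}|\Phi_i^*f|.$$

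**Proof.** We treat general weights for later use. For $R\ni i$, the projection $e_R+e_{R\setminus\{i\}}$ is a polynomial in the $E_j$ with $j\ne i$, and multiplying it by $I-E_i$ gives $e_R$. Hence $\Phi_i^{*,\omega}=A_i-A_iE_i$, with principal part

$$A_i=\sum_{R\ni i}\frac{\omega_i}{\omega(R)}\big(e_R+e_{R\setminus\{i\}}\big).$$

These projections sum to $I$. For $j\ne i$, the operator $I-E_j$ acts on the range of the projection indexed by $R$ as the scalar $\mathbf 1[j\in R]$. Therefore

$$A_i^{-1}=I+\sum_{j\ne i}\frac{\omega_j}{\omega_i}(I-E_j).\tag{6}$$

For equal weights, $A_i^{-1}=dI-\sum_{j\ne i}E_j$. Theorem 9 gives the constant $2d$. The explicit bound follows from (4), where now $g=E_if$. ∎

Apply the theorem to $\mu^*$ in place of $\mu$, with $f$ taking values in $[0,1]$. Every shuffle of $\mu^*$ is $\mu^*$, so a score of at most $\epsilon$ gives $\int(f-E_if)^2\,d\mu^*\le2d\epsilon$. This improves the earlier bound $d^2\epsilon$.

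### 3.6 Soundness singles out the Shapley value

We now show that no efficient method can use fewer shuffles.

**Theorem 12 (The smallest family of shuffles).** *Let $T$ be efficient.*

1. *If $\kappa(T,\nu)<\infty$, then $\nu$ gives positive weight to each of $\pi_0,\pi_1,\dots,\pi_d$.*
2. *$T$ is equivalent to some $\Phi^{*,\omega}$ if and only if, for every $i$, there is a rule $\nu_i$ with $\kappa_i(T,\nu_i)<\infty$ that uses only $\pi_0$ and the $\pi_j$ with $j\ne i$.*

The proof is in Appendix A.1. In particular, no mixture of $\mu$ and $\mu^*$ is sound for any efficient method. Our main result optimizes the method and the aggregation rule together.

**Theorem 13 (The optimal procedure is unique).** *For every efficient monotone method $T$ and every aggregation rule $\nu$,*

$$\kappa(T,\nu)\ge2d.$$

*Equality holds if and only if $T$ is equivalent to $\Phi^*$ and $\nu(\mu)=\mu^\circ$ for all $\mu$.*

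**Proof (sketch; full proof in Appendix A.2).** Theorem 9 gives $\kappa\ge\sum_\pi\max_i|c^i_\pi|$. Efficiency on $[d]$ forces the term for $\pi_0$ to be $d+s$ for some $s\ge0$, which measures the asymmetry of $T$. If $\kappa\le2d$, efficiency on singletons forces $s\le1/2$. In that range, efficiency on the sets $[d]\setminus\{j\}$ shows that the single-column terms sum to at least $d-\frac{19}{31}s$. Hence $s=0$, and equality then determines all coefficients. ∎

**The lower bound also holds for non-invariant averaging.** Let $\nu'$ be any distribution of explained points for $\mu^\times$, and put $a_\pi=\nu'(\operatorname{pat}=\pi)$. The examples in Theorem 9 have score at most $a_\pi$. So averaging over $\nu'$ cannot give a better constant than the rule $\sum_\pi a_\pi\mu_\pi$.

**Monotonicity cannot simply be dropped.** It is used only through $\lambda_i([d])\ge0$, which prevents inflating the scores with large terms of opposite signs. Any numbers satisfying (3) define an efficient method $T_i=\sum_{R\ni i}\lambda_i(R)e_R$. If $|\lambda_i(R)|\to\infty$ whenever $|R|\ge2$, then $A_i^{-1}\to\prod_{j\ne i}E_j$, and Theorem 9 gives $\min_\nu\kappa(T,\nu)\to1$.

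## 4. Sound Aggregation in the Finite Sample Setting

Let $\mu$ be the uniform distribution on the rows of the data matrix. Algorithm 1 draws its background from $\mu^*$ and its explained points from $\mu^\circ$. If every draw instead uses a fresh observation, the same holds with $\mu$ equal to the population distribution.

We allow two implementations of Step 3. The first computes exact SHAP values for the sampled background. The second attaches an independent uniform ordering of the features to each background point and averages the resulting marginal contributions. It uses $O(n^2d)$ model evaluations in total.

**Theorem 14 (Guarantee for Algorithm 1).** *Fix $f\in F$ with values in $[0,1]$. With probability at least $1-\delta$, simultaneously for all $i$,*

$$\mathbb E_\mu|f-E_if|\le2d\left(Z_i+\sqrt{\frac{2\log(d/\delta)}{n}}\right).$$

**Proof.** Fix $i$. In both implementations, $\hat\phi_i(x)=\frac1n\sum_lH(x,Y_l)$. Here the $Y_l$ are i.i.d. and independent of the explained points, $|H|\le1$, and $\mathbb EH(x,Y_l)=\Phi_i^*f(x)$. With $\chi=\operatorname{sign}(\Phi_i^*f)$, we have

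$$Z_i\ge W:=\frac1{n^2}\sum_{k,l}\chi(x^{(k)})H(x^{(k)},Y_l),\qquad\mathbb EW=\mathbb E_{\mu^\circ}|\Phi_i^*f|.$$

Following Hoeffding (1963), group the terms by $l-k$ modulo $n$. This writes $W$ as an average of means of $n$ i.i.d. variables in $[-1,1]$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\theta(\mathbb EW-W)}\le e^{\theta^2/(2n)}$. Hence $\Pr(W\le\mathbb EW-t)\le e^{-nt^2/2}$. A union bound over $i$ and Theorem 11 finish the proof. ∎

If another approximation such as KernelSHAP is used, the bound holds after adding to $Z_i$ its mean absolute deviation from the exact values in Step 3.

## 5. Technical Toolbox: The Algebra of Hybrid Operators

### 5.1 Properties of Principal Parts

**Proof of Lemma 8.** *Part 1.* The first two claims follow from Definition 5. They show that methods with equal principal parts are equivalent. Conversely, if $D=T_i-T_i'$ maps into $F_{-i}$, then $D=E_iD$. By (1), the expansion of $E_iD$ has no term that keeps $x_i$.

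*Part 2.* By (1), the $w_{i,\pi}$ span a finite-dimensional algebra containing $I$. Also, $A_iw_{i,\pi}$ equals $\lambda_i(\pi(i))w_{i,\pi}$ plus a combination of terms $w_{i,\sigma}$ with $\sigma(i)\subsetneq\pi(i)$. Left multiplication by $A_i$ is thus triangular, and its diagonal entries are the numbers $\lambda_i(R)$ with $R\ni i$. An element of a finite-dimensional unital algebra is invertible exactly when left multiplication by it is bijective. This proves the criterion.

Now take $\mu=\delta_0$ and $u_R(x)=\prod_{j\in R}\mathbf 1[x_j>0]$. Then $v_{S,\tau}u_R=\mathbf 1[R\subseteq S]u_R$. For $R\ni i$ we get $A_iu_R=\lambda_i(R)u_R$, and applying $A_i^{-1}$ gives (2).

*Part 3.* In the same example, $T_iu_R=\lambda_i(R)u_R$ if $i\in R$, and $T_iu_R=0$ otherwise. For $R\ne\emptyset$, the function $u_R$ is nondecreasing and depends on every feature in $R$. Both claims follow. ∎

### 5.2 Invariant Operators and the Shapley Lie Algebra

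Parts 1 and 3 of Theorem 6 are proved in Appendix B. The idea is to binarize all features, which reduces an invariant operator to a function of finitely many moments. Additivity of the measures $K_{\mu,x}$ then forces this function to be a polynomial in which every monomial involves each feature exactly once. Here we deduce Part 2.

**Proof of Theorem 6, Part 2.** By (1), $\mathfrak g$ lies in the span of the hybrid operators, and $v_{S,\tau}=\prod_{B\in\tau}v_{B^c}$. It therefore suffices to show that $\mathfrak g$ is closed under products.

Let $X\in\mathfrak g$. Since $X$ preserves $F_{-j}$, we have $(I-E_j)XE_j=0$. This implies that $e_QXe_R=0$ unless $Q\subseteq R$. It also implies

$$X-[E_j,X]=E_jXE_j+(I-E_j)X(I-E_j).$$

Applying this operation for $j=1,\dots,d$ shows that $\sum_Re_RXe_R\in\mathfrak g$.

Next, $e_Rv_{S,\tau}e_R=\mathbf 1[R\subseteq S]e_R$. Indeed, $v_{S,\tau}$ fixes the range of $e_R$ if $R\subseteq S$, and $(I-E_j)v_{S,\tau}=0$ for $j\notin S$. Taking $X=v_S$ gives $\sum_{R\subseteq S}e_R\in\mathfrak g$. By Möbius inversion, every $e_R$ lies in $\mathfrak g$.

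It follows that $e_QXe_R\in\mathfrak g$ for all $X\in\mathfrak g$ and $Q\subseteq R$. For $Q=R$ it is a multiple of $e_R$, and for $Q\subsetneq R$ it equals $[[e_Q,X],e_R]$. Finally, for $X,Y\in\mathfrak g$,

$$XY=\sum_{P\subseteq Q\subseteq R}(e_PXe_Q)(e_QYe_R).$$

A term with $P=R$ is a multiple of $e_R$. A term with $P\ne R$ is the bracket of its two factors, because their product in the opposite order vanishes. Hence $XY\in\mathfrak g$. ∎

## 6. Discussion

The background and the explained points play different roles in a soundness guarantee. The optimal procedure shuffles the background completely, but changes at most one entry of each explained row. If discarding a single feature is the only goal, leave-one-out attribution is simpler and has constant $1$. The factor $2d$ is the exact cost of also asking monotone attributions to add up to the prediction.

Our constants concern absolute error, one discarded feature at a time, and the worst case over distributions. Restricted model classes may need fewer shuffles, and methods that are not invariant fall outside our lower bounds. Since Theorem 6 describes all invariant operators, it may also help with the corresponding question for interaction indices.

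## References

- M. Arenas, R. Rodriguez-Reveco, M. A. Schild. A spectral theory of explanations: connecting SHAP values with formal explanations. arXiv:2612.40833, 2026.
- R. Bhattacharjee, K. Frohnapfel, U. von Luxburg. How to safely discard features based on aggregate SHAP values. arXiv:2503.23111, 2025.
- B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.
- V. Bloch, T. Fritz. Naturality characterizes product measures and relative product measures. arXiv:2609.15909, 2026.
- E. Borgonovo, F. Cappelli, X. Lu, E. Plischke, C. Rudin. Trustworthy feature importance avoids unrestricted permutations. arXiv:2604.11253, 2026.
- L. Breiman. Random forests. *Machine Learning*, 2001.
- K. S. Brown. Semigroups, rings, and Markov chains. *J. Theoretical Probability*, 2000.
- I. Covert, S. Lundberg, S.-I. Lee. Explaining by removing. *JMLR*, 2021.
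- A. Datta, S. Sen, Y. Zick. Algorithmic transparency via quantitative input influence. *IEEE Symposium on Security and Privacy*, 2016.
- E. Friedman, H. Moulin. Three methods to share joint costs or surplus. *J. Economic Theory*, 1999.
- A. Gevaert, Y. Saeys. Unifying attribution-based explanations using functional decomposition. arXiv:2412.13623, 2024.
- S. Hart, A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- G. Hooker, L. Mentch, S. Zhou. Unrestricted permutation forces extrapolation. *Statistics and Computing*, 2021.
- E. Kalai, D. Samet. On weighted Shapley values. *Int. J. Game Theory*, 1987.
- S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- M. Maschler, G. Owen. The consistent Shapley value for hyperplane games. *Int. J. Game Theory*, 1989.
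- G. Raskutti, K. Sankaran, J. Ye. Null importance: disentangling relevance for interpretable machine learning. arXiv:2609.19511, 2026.
- L. Schwachhöfer, N. Ay, J. Jost, H. V. Lê. Congruent families and invariant tensors. arXiv:1705.11014, 2017.
- Y. Sprumont. Ordinal cost sharing. *J. Economic Theory*, 1998.
- A. Stern, A. Tettenhorst. Hodge decomposition and the Shapley value of a cooperative game. *Games and Economic Behavior*, 2019.
- B. Streitberg. Lancaster interactions revisited. *Annals of Statistics*, 1990.
- M. Sundararajan, A. Najmi. The many Shapley values for model explanation. *ICML*, 2020.

## Appendix A. Proofs from Section 3

### A.1 Proof of Theorem 12

*Part 1.* By Theorem 9, every $A_i$ is invertible, and $a_\pi=0$ implies $c^i_\pi=0$ for all $i$. Equation (2) gives $c^i_{\pi_0}=1/\lambda_i([d])\ne0$, so $a_{\pi_0}>0$. For $i\ne j$ it also gives

$$\frac1{\lambda_i([d]\setminus\{j\})}=c^i_{\pi_0}+c^i_{\pi_j}.\tag{7}$$

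Suppose that $a_{\pi_j}=0$. Then $\lambda_i([d]\setminus\{j\})=\lambda_i([d])$ for all $i\ne j$. Subtracting (3) for $[d]\setminus\{j\}$ from (3) for $[d]$ yields $\lambda_j([d])=0$. This contradicts the invertibility of $A_j$.

*Part 2.* If $T$ is equivalent to $\Phi^{*,\omega}$, the rules $\nu_i$ exist by (6) and Theorem 9. Conversely, suppose that they exist. By Theorem 9, there are real numbers $\alpha_i,\beta_{ij}$ with

$$A_i^{-1}=\alpha_iI+\sum_{j\ne i}\beta_{ij}(I-E_j).$$

By (2), $1/\lambda_i(R)=\alpha_i+\sum_{j\in R\setminus\{i\}}\beta_{ij}$. Equation (3) for singletons gives $\alpha_i=1$. For pairs it gives $(1+\beta_{ij})^{-1}+(1+\beta_{ji})^{-1}=1$, that is, $\beta_{ij}\beta_{ji}=1$.

For distinct $i,j,k$, put $x=\beta_{ij}$, $y=\beta_{jk}$ and $z=\beta_{ki}$. Equation (3) for $\{i,j,k\}$ becomes

$$0=1-\frac{x}{1+x+xy}-\frac{y}{1+y+yz}-\frac{z}{1+z+zx}=\frac{(xyz-1)^2}{(1+x+xy)(1+y+yz)(1+z+zx)}.$$

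The second equality is the identity in Routh's theorem on triangles, and can be checked by clearing denominators. Hence $\beta_{ij}\beta_{jk}\beta_{ki}=1$.

Set $\omega_1=1$ and $\omega_j=\beta_{1j}$ for $j>1$. Then $\beta_{ij}=\omega_j/\omega_i$, and $\omega(R)=\omega_i/\lambda_i(R)\ne0$ for $i\in R$. By (6), $T$ and $\Phi^{*,\omega}$ have the same principal parts, so they are equivalent. ∎

### A.2 Proof of Theorem 13

The constant depends only on the principal parts. So by Theorem 11, every method equivalent to $\Phi^*$ attains $2d$ with the rule $\mu^\circ$. It remains to show that $\kappa(T,\nu)\le2d$ forces this case.

Assume $\kappa(T,\nu)\le2d$. Then all $A_i$ are invertible. Put $b_\pi=\max_i|c^i_\pi|$ and $b_j=b_{\pi_j}$. Theorem 9 gives

$$b_\pi\le2d\,a_\pi,\qquad\text{and hence}\qquad\sum_\pi b_\pi\le2d.\tag{8}$$

Let $r_i=c^i_{\pi_0}=1/\lambda_i([d])$. By Lemma 8, $r_i>0$ and $\sum_i1/r_i=1$. Define

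$$r=\max_ir_i=b_{\pi_0},\qquad s_i=\frac r{r_i}-1\ge0,\qquad s=\sum_is_i=r-d.$$

**Step 1: $s\le1/2$.** Equations (2) and (3) for $R=\{i\}$ give

$$\sum_\pi c^i_\pi=1.\tag{9}$$

Choosing $i$ with $r_i=r$, we obtain $\sum_{\pi\ne\pi_0}b_\pi\ge r-1$. By (8), $2r-1\le2d$, so $s\le1/2$.

**Step 2: for every $j\in[d]$,**

$$b_j\ge1+s_j-\frac{25\,(s-s_j)}{16d-17}.\tag{10}$$

This is clear if $b_j>1+s_j$. Otherwise put

$$\eta=1+s_j-b_j\ge0,\qquad t=s-s_j,\qquad D=r-b_j=d-1+t+\eta.$$

For $i\ne j$ we have $s_i\le t$. Also $s_jt\le s^2/4\le1/16$. Therefore

$$D-b_js_i\ge d-1+t-(1+s_j)t\ge d-\tfrac{17}{16}>0,$$

$$(1+s_i)b_j\le(1+s_i)(1+s_j)\le(1+s/2)^2\le\tfrac{25}{16}.$$

In particular,

$$r_i+c^i_{\pi_j}\ge r_i-b_j=\frac{D-b_js_i}{1+s_i}>0.$$

Equations (3) and (7) now yield

$$1=\sum_{i\ne j}\frac1{r_i+c^i_{\pi_j}}\le\sum_{i\ne j}\frac{1+s_i}{D-b_js_i}=\frac{d-1+t}{D}+\frac1D\sum_{i\ne j}\frac{(1+s_i)b_js_i}{D-b_js_i}.$$

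Multiply by $D$ and use the two estimates above. This gives $\eta\le25t/(16d-17)$, which is (10).

**Step 3: the equality case.** Since $d\ge3$, the partitions $\pi_0,\dots,\pi_d$ are distinct, and $25(d-1)/(16d-17)\le50/31$. Summing (10) over $j$ gives

$$2d\ge r+\sum_{j=1}^db_j\ge(d+s)+\Big(d+s-\frac{50}{31}s\Big)=2d+\frac{12}{31}s.$$

Hence $s=0$, so $r_i=d$ for all $i$, and (10) gives $b_j\ge1$. By (8), $b_j=1$ for all $j$, and $b_\pi=0$ outside $\{\pi_0,\dots,\pi_d\}$. Equality then holds throughout (8), so $a_\pi=b_\pi/(2d)$. This means $\nu(\mu)=\mu^\circ$.

Finally, $\sum_{i\ne j}(d+c^i_{\pi_j})^{-1}=1$ and $|c^i_{\pi_j}|\le1$. Each of the $d-1$ terms is at most $1/(d-1)$, so $c^i_{\pi_j}=-1$ for all $i\ne j$. Equation (9) then gives $c^i_{\pi_i}=0$. Thus $A_i^{-1}=dI-\sum_{j\ne i}E_j$. By (6) and Lemma 8, $T$ is equivalent to $\Phi^*$. ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Theorem 6, Part 1

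Let $T$ be invariant, and let $\Delta$ be the simplex of distributions on $\{0,1\}^d$. For $z\in\{0,1\}^d$ and $p\in\Delta$, define

$$G(z,p)=K_{p,z}\big(\{(1,\dots,1)\}\big).$$

Given Borel sets $C_1,\dots,C_d$, invariance with $\psi_j=\mathbf 1_{C_j}$ gives

$$K_{\mu,x}(C_1\times\dots\times C_d)=G(\psi(x),\psi_\#\mu).\tag{11}$$

A finite signed measure is determined by its values on rectangles. Hence $G$ determines $T$.

**Step 1: linearity in each feature.** Fix $j$, the coordinates $z_{-j}$, and a distribution $q$ on $\{0,1\}^{[d]\setminus\{j\}}$. Choose disjoint half-open unit intervals $I_y\subset(0,\infty)$, one for each $y\in\{0,1\}^{[d]\setminus\{j\}}$. Let $\mu$ be the distribution under which $X_{-j}\sim q$ and, given $X_{-j}=y$, the variable $X_j$ is uniform on $I_y$. Let $x_j=0$ and $x_{-j}=z_{-j}$. Define a finite signed measure on $\mathbb R$ by

$$\rho(C)=K_{\mu,x}\big(\{x':x_j'\in C,\ x_k'=1\text{ for all }k\ne j\}\big).$$

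For $C\subseteq I_y$, equation (11) shows that $\rho(C)$ depends only on $y$ and the Lebesgue measure $|C|$. Thus $\rho(C)=\rho(I_y)|C|$ for dyadic subintervals of $I_y$, and therefore for all its Borel subsets.

Now take $z_j\in\{0,1\}$ and any $p\in\Delta$ with marginal $q$. Write $p(1,y)=p(X_j=1,X_{-j}=y)$. For each $y$ with $q(y)>0$, choose a subinterval of $I_y$ of length $p(1,y)/q(y)$. Let $C$ be their union, together with the point $0$ if $z_j=1$. By (11),

$$G(z,p)=\rho(C)=z_j\,\rho(\{0\})+\sum_{y:\,q(y)>0}\frac{\rho(I_y)}{q(y)}\,p(1,y).$$

The moments $m_B=p(X_k=1\text{ for all }k\in B)$, for $B\ne\emptyset$, are affine coordinates on $\Delta$. Fixing $q$ means fixing the $m_B$ with $j\notin B$. By inclusion–exclusion, each $p(1,y)$ is a linear form in the $m_B$ with $j\in B$. We have shown:

> $(\ast)$ For each $j$, if the other variables are fixed, then $G$ is a homogeneous linear function of $z_j$ and $(m_B)_{B\ni j}$.

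**Step 2: $G$ is a polynomial.** Fix $z$. By $(\ast)$, $G(z,\cdot)$ is affine in each moment separately. Multilinear interpolation shows that it is a polynomial on every open axis-parallel box in $\Delta$. The interior of $\Delta$ is connected, so it is a single polynomial $P(z,\cdot)$ on the interior.

To reach the boundary, fix $p\in\Delta$. For $t\in[0,1]^d$, obtain $p^t$ by independently replacing each coordinate $j$ with a fair bit with probability $t_j$. Then $p^t$ is affine in $t_j$, and its marginal on $[d]\setminus\{j\}$ does not depend on $t_j$. By $(\ast)$, the map $t\mapsto G(z,p^t)$ is separately affine on $[0,1]^d$, and hence continuous. If all $t_j>0$, then $p^t$ lies in the interior of $\Delta$. Letting $t\to0$ gives $G(z,p)=P(z,p)$.

**Step 3: the monomials.** Interpolating over $z\in\{0,1\}^d$, regard $P$ as a polynomial in $(z,m)$ of degree at most one in each $z_j$. Property $(\ast)$ holds for all binary $z$ and for all $m$ in an open box. So every monomial of $P$ has total degree exactly one in the variables $z_j$ and $(m_B)_{B\ni j}$. Since this holds for every $j$, each monomial has the form

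$$\prod_{j\in S}z_j\prod_{B\in\tau}m_B,$$

where $\tau$ is a partition of $S^c$. This monomial is the function $G$ of the operator $v_{S,\tau}$. As $G$ determines $T$, the hybrid operators span all invariant operators. They are linearly independent because these monomials are.

Adding a new element $0$ to $S$ identifies the pairs $(S,\tau)$ with the partitions of $\{0\}\cup[d]$. The dimension is therefore $\mathrm{Bell}(d+1)$. ∎

### B.2 Proof of Theorem 6, Part 3

Every shuffle commutes with preprocessing maps, so every mixture of shuffles is an aggregation rule.

Conversely, a rule $\nu$ defines an invariant operator by $K_{\mu,x}=\nu(\mu)$. Its function $G$ does not depend on $z$, so only terms with $S=\emptyset$ occur in its expansion. Thus $\nu(\mu)=\sum_\pi a_\pi\mu_\pi$ with real coefficients that do not depend on $\mu$. By (5), $a_\pi$ is the probability of the event $\{\operatorname{pat}=\pi\}$ under $\nu(\mu^\times)$. Hence the coefficients are nonnegative and sum to one. ∎
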